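# Limited Memory Bundle Method for Large-Scale Nonsmooth Optimization: Convergence with Memory-Dependent Complexity Bounds

Claude

*Autonomous unpublished manuscript*

We describe a bundle method that stores $O(m)$ vectors. Its metric comes from a convex subproblem whose size depends only on $m$ and which is assumed to be solved exactly. For a locally Lipschitz objective, every cluster point is stationary if the line searches are finite. They are almost surely finite if the oracle returns the gradient almost everywhere.

We also quantify the effect of the memory. Suppose that the subgradients within distance $\delta$ of the current point have norm at most $L$ and lie within $\sigma$ of an unknown subspace of dimension $r\le m/200$. Then $O(1+r\log(1+L^2/(r\varepsilon^2))+\sigma^2/\varepsilon^2)$ null steps give either a descent of order $\delta\varepsilon$ or a certificate of $(\delta,\varepsilon)$-stationarity. For $r\ge2$ and unrestricted dimension, this order is optimal among deterministic methods with any amount of memory.

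**Keywords:** Nondifferentiable programming, bundle methods, limited memory methods, global convergence, oracle complexity.

## 1 Introduction

We study the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{1}$$

where $f$ is locally Lipschitz continuous and $n$ is large. An *oracle call* at $x$ returns $f(x)$ and one element of the Clarke subdifferential $\partial f(x)$ (see [2]). The point $x$ is *stationary* if $0\in\partial f(x)$.

Bundle methods collect subgradients in null steps until they find a serious step, that is, one with sufficient descent. Aggregation [10] keeps the bundle small, and a variable metric [20] retains some of the discarded information. Haarala, Miettinen and Mäkelä [8] represent the metric by a few vectors. Their main theorem states that all cluster points are stationary, provided that the level set is bounded and the line searches are finite. It gives no rate, and its conclusion does not depend on the amount of memory.

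Rates for (1) are now usually stated in terms of Goldstein's subdifferential [7],

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y).$$

A point is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$. Let $L$ be a Lipschitz constant, let $\Delta=f(x_1)-\inf f$ be finite, and put $K=1+16\Delta/(\delta\varepsilon)$.

Up to logarithms, randomized methods find such a point with $O(KL^2/\varepsilon^2)$ oracle calls [21, 6, 17]. See [12, 9] for lower bounds and [11] for a deterministic variant. The cutting plane method of Davis et al. [6] needs $O(KnL/\varepsilon)$ calls, and $O(Kn)$ for weakly convex functions, again up to logarithms. These last two bounds grow with $n$. For weakly convex piecewise smooth functions, Zhang and Sra [22] recover the complexity order of smooth optimization, using as many cuts as there are smooth regions.

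In this paper we replace $n$ by a local rank that the memory is able to hold. Suppose that, at a point $x$, there is a subspace $V$ such that

$$\dim V\le r\le \frac m{200},\qquad \|\xi\|\le L\ \text{ and }\ \operatorname{dist}(\xi,V)\le\sigma\quad\text{for all }\xi\in\partial_\delta f(x).\tag{2}$$

Here $m$ is the memory parameter and $r\ge0$ is an integer. Without loss of generality, $\sigma\le L$ and $\varepsilon\le L$. Define

$$p=1+r\log\Big(1+\frac{L^2}{r\varepsilon^2}\Big)+\frac{\sigma^2}{\varepsilon^2},\tag{3}$$

where the middle term is zero if $r=0$. The subspace may vary with $x$, and the method is not told $V$, $r$, $\sigma$ or $L$.

Our method retains the conclusion of [8] under finite line searches, without the level set assumption. In addition, if (2) holds throughout the level set, it certifies a $(\delta,\varepsilon)$-stationary point after $O(Kp)$ serious and null steps. The number of oracle calls is

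- $O(K\sqrt p\,L/\varepsilon)$ in expectation, if the oracle returns the gradient almost everywhere;
- $O(Kp\log(2+\kappa\delta/\varepsilon))$, if $f$ is $\kappa$-weakly convex;
- $O(Kp\,\nu\log(2\nu L/\varepsilon))$, if $f$ is semialgebraic, where $\nu$ depends only on $f$.

Condition (2) always holds with $r=0$ and $\sigma=L$. Hence the first bound is never worse in order than $KL^2/\varepsilon^2$, and it is better whenever $p\ll L^2/\varepsilon^2$. If $m\ge200n$, the choice $r=n$, $\sigma=0$ improves the factor $n$ in the bound $KnL/\varepsilon$ to $\sqrt n$. The second bound has the form of the weakly convex bound of [6], with $r$ in place of $n$ when $\sigma\le\varepsilon$. It allows infinitely many smooth pieces.

These results concern a modified method, in which a small convex subproblem replaces the BFGS and SR1 updates of [8]. Several ingredients are borrowed. The subproblem is a regularized form of the inscribed ellipsoid problem [16], with an objective and constraints of the type used in confidence-weighted learning [4]. Its optimality condition resembles the equation for $\ell_1$ Lewis weights [3]. Deleting a cut of small leverage is Vaidya's idea [18], which we combine with aggregation [10]. The line search combines classical bisection [10, 20] with random sampling as in [21, 6]. Global versions of (2) occur in online and private learning [14, 13]. Our contribution is the combined method and its analysis in terms of (3).

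Section 2 gives the algorithm. Section 3 proves the convergence, the complexity bounds and a lower bound for a single descent step. Section 4 concludes.

## 2 Limited Memory Bundle Method

The method works in *cycles*. Cycle $k$ has a basic point $x_k$, a radius $\delta_k$ and a tolerance $\varepsilon_k$. It consists of null steps and ends with either a serious step or a stationarity certificate. During the cycle we store an aggregate subgradient $\xi_0$, a bundle $\xi_i$ ($i\in\mathcal B$), and a margin $M>0$. We write $\mathcal B_0=\mathcal B\cup\{0\}$.

For a symmetric positive definite matrix $X$, let

$$\psi(X)=\tfrac12(\operatorname{tr}X^2-n)-\log\det X\ \ge0 .$$

The direction finding problem, in the variables $u$ and $X$, is

$$\begin{cases}\text{minimize} & \tfrac12\|u\|^2+\psi(X)\\ \text{subject to} & \xi_i^Tu\ge\|X\xi_i\|,\quad i\in\mathcal B,\\ & \xi_i^Tu\ge M,\quad i\in\mathcal B_0.\end{cases}\tag{4}$$

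The first constraints keep an ellipsoid with center $u$ and shape $X$ inside the half-spaces defined by the bundle. We denote the optimal value by $\Phi$ and the multipliers of the two groups of constraints by $\lambda_i$ and $\mu_i$. At the solution we put

$$\rho_i=\|X\xi_i\|,\qquad \tau_i=\lambda_i\rho_i\qquad(i\in\mathcal B).$$

All subproblems are assumed to be solved exactly, with nonunique choices made by a fixed measurable rule.

**Algorithm 1.** (Limited Memory Bundle Method).

*Data:* Choose an integer $m\ge1$, a point $x_1$, and $\delta_1,\varepsilon_1>0$. Set $k=1$.

*Step 1: (Cycle initialization.)* Compute $\xi_0\in\partial f(x_k)$. Set $\mathcal B=\emptyset$, $M=\varepsilon_k$, and the sample counter $j=0$.

*Step 2: (Stationarity test.)* If $\operatorname{dist}(0,\operatorname{conv}\{\xi_i\mid i\in\mathcal B_0\})\le\varepsilon_k$, then certify $x_k$ as $(\delta_k,\varepsilon_k)$-stationary, set
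$$x_{k+1}=x_k,\qquad\delta_{k+1}=\delta_k/2,\qquad\varepsilon_{k+1}=\varepsilon_k/2,$$
increase $k$ by one, and go to Step 1.

*Step 3: (Direction finding.)* Compute $u$ by Algorithm 3, and set
$$s=-\frac{\delta_k u}{2\|u\|},\qquad w=\frac{\delta_kM}{8\|u\|}.\tag{5}$$

*Step 4: (Line search.)* Run Algorithm 2. If it reports a serious step, then set
$$x_{k+1}=x_k+s,\qquad \delta_{k+1}=\min\{2\delta_k,\delta_1\},\qquad \varepsilon_{k+1}=\min\{2\varepsilon_k,\varepsilon_1\},$$
increase $k$ by one, and go to Step 1.

*Step 5: (Null step.)* Add the subgradient returned by Algorithm 2 to the bundle and go to Step 2.

A subgradient $\xi$ is accepted for a null step if

$$\xi^Ts\ge-2w,\qquad\text{or equivalently}\qquad \xi^Tu\le M/2.\tag{6}$$

**Algorithm 2.** (Line Search).

*Step 0: (Serious step.)* Set $t_A=0$ and $t=t_U=1$. Call the oracle at $x_k+s$. If $f(x_k+s)\le f(x_k)-w$, report a serious step and terminate.

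*Step 1: (Null step.)* If the subgradient obtained at $x_k+ts$ satisfies (6), return it.

*Step 2: (Random trial.)* Increase $j$ by one. Independently draw $t'$ uniformly from $[0,1]$ and $\zeta$ uniformly from the ball $\|\zeta\|\le\delta_k/(2j)$. Call the oracle at $x_k+t's+\zeta$. If the subgradient satisfies (6), return it.

*Step 3: (Bisection.)* Set $t=(t_A+t_U)/2$ and call the oracle at $x_k+ts$. If $f(x_k+ts)\le f(x_k)-tw$, set $t_A=t$. Otherwise set $t_U=t$. Go to Step 1.

The last procedure controls the margin and the size of the bundle.

**Algorithm 3.** (Direction Finding and Aggregation).

*Step 1: (Subproblem.)* Solve (4).

*Step 2: (Margin control.)* Double $M$ and go to Step 1 if either

- $\Phi>2M^2/\varepsilon_k^2$, or
- $|\mathcal B|=m+1$ and $\tau_i>1/100$ for all $i\in\mathcal B$.

*Step 3: (Aggregation.)* If $|\mathcal B|\le m$, return $u$. Otherwise choose $l\in\mathcal B$ with $\tau_l\le1/100$ and replace $\xi_0$ by
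$$\frac{\mu_0\xi_0+(\lambda_l+\mu_l)\xi_l}{\mu_0+\lambda_l+\mu_l},\tag{7}$$
leaving it unchanged if the denominator is zero. Delete $l$ from $\mathcal B$ and go to Step 1.

All stored subgradients belong to $\partial_{\delta_k}f(x_k)$, so the certificates are valid. Aggregation does not enlarge their convex hull. Thus, whenever (4) is solved, this hull is at distance greater than $\varepsilon_k$ from the origin. Normalizing its shortest element gives a unit vector $\hat u$ with

$$\xi_i^T\hat u>\varepsilon_k\qquad(i\in\mathcal B_0).\tag{8}$$

LEMMA 1. *Under (8), problem (4) has a unique solution $(u,X)$, and $u\ne0$. There are nonnegative multipliers such that*

$$u=\sum_{i\in\mathcal B}\lambda_i\xi_i+\sum_{i\in\mathcal B_0}\mu_i\xi_i,\qquad \lambda_i(\xi_i^Tu-\rho_i)=0,\qquad\mu_i(\xi_i^Tu-M)=0.\tag{9}$$

*Moreover, the matrix $D=X^2$ satisfies*

$$D=(I+S)^{-1},\qquad\text{where }S=\sum_{i\in\mathcal B}\frac{\lambda_i}{\rho_i}\xi_i\xi_i^T.\tag{10}$$

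PROOF. A large multiple of $\hat u$, together with $X=I$, is strictly feasible. The objective is strictly convex and has compact sublevel sets. The constraints are convex, and they are differentiable because $\xi_i\neq0$. Hence a unique solution and multipliers exist, and (9) holds. The constraint $\xi_0^Tu\ge M$ gives $u\ne0$.

Stationarity with respect to the symmetric matrix $X$ reads
$$X-X^{-1}+\tfrac12(XS+SX)=0.$$
This is $XW+WX=0$ with $W=I+S-X^{-2}$. Writing the equation in an eigenbasis of $X$ shows that $W=0$. □

With $b_i=\sqrt{\lambda_i/\rho_i}\,X\xi_i$, equation (10) gives

$$\|b_i\|^2=\tau_i,\qquad\sum_{i\in\mathcal B}b_ib_i^T=I-D,\qquad\sum_{i\in\mathcal B}\tau_i=\operatorname{tr}(I-D).\tag{11}$$

By (9) and (10), we also have $u=D(u+\sum\lambda_i\xi_i)$. Thus, as in [8], the search direction is a positive multiple of $-D\tilde\xi$, where $\tilde\xi$ is a convex combination of subgradients and $D$ is a limited memory matrix.

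The vector $u$ lies in the span of at most $m+2$ stored vectors, and $X$ is the identity on the orthogonal complement of this span. Problem (4) and the stationarity test can therefore be solved from the Gram matrix of those vectors, at a cost independent of $n$. Updating the Gram matrix and forming $u$ take $O(nm)$ operations per null step.

## 3 Convergence Analysis

The analysis follows the value $\Phi$. A duality estimate (Lemma 2) shows that a null step raises $\Phi$ by more than an aggregation lowers it (Lemma 3). Condition (2) bounds $\Phi$ from above and provides a cut that can be aggregated (Lemma 4). This bounds the number of null steps (Theorem 5). We then treat the line search (Lemmas 6 and 7) and combine the results in Theorem 8.

Until Theorem 8 we fix one cycle, write $x,\delta,\varepsilon$ for $x_k,\delta_k,\varepsilon_k$, and assume (2) at $x$. By local Lipschitz continuity, (2) always holds with $r=0$ and some $\sigma=L$. All constants hidden in $O(\cdot)$ are absolute.

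LEMMA 2. *Let $u,X,\lambda,\mu$ be as in Lemma 1. Consider a second problem of the form (4), with the same margin, nonzero vectors $\xi_i'$ $(i\in\mathcal B_0')$, and optimal value $\Phi'$. For arbitrary $\lambda_i',\mu_i'\ge0$, put*

$$u'=\sum_{i\in\mathcal B'}\lambda_i'\xi_i'+\sum_{i\in\mathcal B_0'}\mu_i'\xi_i',\qquad A=I+\sum_{i\in\mathcal B'}\lambda_i'\frac{\xi_i'\xi_i'^T}{\|X\xi_i'\|}.$$

*Then*

$$\Phi'-\Phi\ge\log\det(XAX)+M\Big(\sum\mu_i'-\sum\mu_i\Big)-\tfrac12\big(\|u'\|^2-\|u\|^2\big).\tag{12}$$

PROOF. Let $(v,Y)$ be feasible for the second problem. By polar decomposition, there is an orthogonal matrix $Q$ such that $W=QYAX$ is symmetric positive definite. The Cauchy–Schwarz inequality gives

$$\operatorname{tr}W=\operatorname{tr}(QYX)+\sum\lambda_i'\frac{(X\xi_i')^TQY\xi_i'}{\|X\xi_i'\|}\le\tfrac12\operatorname{tr}Y^2+\tfrac12\operatorname{tr}X^2+\sum\lambda_i'\|Y\xi_i'\|.$$

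On the other hand,
$$\operatorname{tr}W\ge n+\log\det W=n+\log\det Y+\log\det A+\log\det X.$$
Therefore
$$\sum\lambda_i'\|Y\xi_i'\|+\psi(Y)\ge\log\det A-\psi(X).$$
Feasibility gives
$$\tfrac12\|v\|^2\ge v^Tu'-\tfrac12\|u'\|^2\ge\sum\lambda_i'\|Y\xi_i'\|+M\sum\mu_i'-\tfrac12\|u'\|^2.$$
Combining these inequalities and minimizing over $(v,Y)$, we obtain
$$\Phi'\ge\log\det A-\psi(X)+M\sum\mu_i'-\tfrac12\|u'\|^2.$$

By (9), $\|u\|^2=\sum\tau_i+M\sum\mu_i$. By (11), $\sum\tau_i+2\psi(X)=-\log\det X^2$. Hence
$$\Phi=-\log\det X^2-\psi(X)+M\sum\mu_i-\tfrac12\|u\|^2,$$
and subtraction gives (12). □

LEMMA 3. *Adding to the bundle a subgradient $\xi\ne0$ that satisfies (6) increases $\Phi$ by at least*

$$\gamma=\max\Big\{\frac1{44},\ \frac{(M-\xi^Tu)^2}{2L^2}\Big\}.\tag{13}$$

*An aggregation decreases $\Phi$ by at most $1/88$. Doubling $M$ does not decrease $\Phi$.*

PROOF. Let $\eta=1/22$, $\rho=\|X\xi\|$ and $\omega=2\eta/\rho$, and define
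$$h_i=-\omega\,\xi_i^TD\xi/\rho_i\qquad(i\in\mathcal B).$$
Then $|h_i|\le2\eta<1$. We apply Lemma 2 with $\lambda_i'=(1+h_i)\lambda_i$ and $\mu_i'=\mu_i$ for the old vectors. Both multipliers of $\xi$ are taken to be $\eta/\rho$. By (10),
$$u'-u=\omega\xi+\sum h_i\lambda_i\xi_i=\omega(\xi-SD\xi)=\omega D\xi.$$
Since $D\preceq I$, it follows that $\|u'-u\|^2\le\omega^2\rho^2=4\eta^2$. By (9) and (6),
$$u^T(u'-u)=\omega\,\xi^Tu+\sum h_i\tau_i\le M\eta/\rho+\sum h_i\tau_i.$$
Consequently,
$$M\Big(\sum\mu_i'-\sum\mu_i\Big)-\tfrac12(\|u'\|^2-\|u\|^2)\ge-\sum h_i\tau_i-2\eta^2.\tag{14}$$

Next, $XAX=I+H$, where
$$H=\sum h_ib_ib_i^T+\eta\,ee^T,\qquad e=X\xi/\rho.$$
From $2h_ih_l\le h_i^2+h_l^2$ and (11), the Frobenius norm satisfies
$$\Big\|\sum h_ib_ib_i^T\Big\|_F^2\le\sum_ih_i^2\sum_l(b_i^Tb_l)^2\le\sum_i h_i^2\tau_i=\omega^2\xi^TDSD\xi\le4\eta^2.$$
Thus $\|H\|_F\le3\eta<1/2$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we have
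$$\log\det(I+H)\ge\sum h_i\tau_i+\eta-9\eta^2.$$
Together with (14), this gives $\Phi'-\Phi\ge\eta-11\eta^2=1/44$.

For the second bound in (13), keep all old multipliers and give $\xi$ the multipliers $\lambda'=0$ and $\mu'=(M-\xi^Tu)/L^2$. Then $XAX=I$, and (12) yields
$$\Phi'-\Phi\ge\mu'(M-\xi^Tu)-\tfrac12\mu'^2L^2=\frac{(M-\xi^Tu)^2}{2L^2}.$$

For an aggregation, give the new aggregate the multiplier $\mu_0+\lambda_l+\mu_l$ and keep the multipliers of the other remaining vectors. By (7), $u'=u$. Also $\sum\mu_i'\ge\sum\mu_i$ and $XAX=I-b_lb_l^T$. Hence
$$\Phi'-\Phi\ge\log(1-\tau_l)\ge\log0.99>-1/88.$$

Finally, doubling $M$ can only shrink the feasible set. □

LEMMA 4. *Whenever (4) is solved, we have $2\Phi\le M^2/\varepsilon^2+p$. If, in addition, $M^2\ge2\sigma^2$, then $\sum_{i\in\mathcal B}\tau_i\le2r$.*

PROOF. Let $\Pi$ be the orthogonal projector onto $V$. Put $\chi=(1+L^2/(r\varepsilon^2))^{-1/2}$ if $r\geq1$, and $\chi=1$ if $r=0$. The matrix $Y=\chi\Pi+(I-\Pi)$ satisfies
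$$\|Y\xi_i\|^2\le r(1-\chi^2)\varepsilon^2+\sigma^2,\qquad 2\psi(Y)\le r(\chi^2-1-\log\chi^2).$$
Define $R>0$ by $\varepsilon^2R^2=M^2+\sigma^2+r(1-\chi^2)\varepsilon^2$. By (8), the pair $(R\hat u,Y)$ is feasible. Therefore
$$2\Phi\le R^2+2\psi(Y)\le\frac{M^2+\sigma^2}{\varepsilon^2}-r\log\chi^2\le\frac{M^2}{\varepsilon^2}+p.$$

If $\lambda_i>0$, then $\rho_i=\xi_i^Tu\ge M$ by (9). By (10), we have both $I-D\preceq I$ and $I-D\preceq S$. Splitting the trace in (11) over $V$ and $V^\perp$ gives
$$\sum\tau_i\le r+\operatorname{tr}\big((I-\Pi)S\big)\le r+\sigma^2\sum\frac{\tau_i}{\rho_i^2}\le r+\frac{\sigma^2}{M^2}\sum\tau_i.$$
This proves the second assertion. □

THEOREM 5. *Under (2), every execution of Algorithm 3 is finite. Throughout the cycle $M\le\varepsilon\sqrt{8p}$, and in every line search*

$$\|u\|\le2M/\varepsilon,\qquad w\ge\delta\varepsilon/16.\tag{15}$$

*The cycle contains at most $400p$ null steps.*

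PROOF. Suppose that $M^2\ge2\varepsilon^2p$. Then $M^2\ge2\sigma^2$, and Lemma 4 gives $\Phi\le2M^2/\varepsilon^2$. If $|\mathcal B|=m+1$, it also gives
$$\min_i\tau_i\le\frac{2r}{m+1}\le\frac1{100}.$$
Such a margin is therefore never doubled. Hence $M^2\le8\varepsilon^2p$, Algorithm 3 is finite, and $\Phi\le9p/2$ throughout the cycle.

On return from Algorithm 3 we have $\|u\|^2\le2\Phi\le4M^2/\varepsilon^2$. With (5), this gives (15).

Between two consecutive line searches there is one addition to the bundle and at most one aggregation. The added vector is nonzero, since otherwise the cycle would have ended. By Lemma 3, the value $\Phi$ increases between these line searches by at least
$$\gamma-1/88\ge\gamma/2\ge1/88.\tag{16}$$
Since $\Phi\ge0$, there are at most $1+88\cdot9p/2\le400p$ null steps. □

We turn to the line search. The function $f$ is *$\kappa$-weakly convex* if $f+\frac\kappa2\|\cdot\|^2$ is convex. We also use the following two hypotheses. The first is the usual semismoothness condition for bundle line searches (see [1, 20]).

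**(S)** For all $y,d$ and all sequences $t_i\downarrow0$, $g_i\in\partial f(y+t_id)$,
$$\limsup_i g_i^Td\ge\liminf_i\frac{f(y+t_id)-f(y)}{t_i}.$$

**(G)** The oracle returns $\nabla f(y)$ at almost every $y$.

Hypothesis (G) concerns only the oracle, since $f$ is differentiable almost everywhere.

LEMMA 6. *The following statements hold for every outcome of the random trials, and also if those trials are omitted.*

*(a) Under (S), Algorithm 2 is finite.*

*(b) If $f$ is $\kappa$-weakly convex, it makes $O(\log(2+\kappa\delta/\varepsilon))$ oracle calls.*

*(c) If $f$ is semialgebraic, it makes $O(\nu\log(2\nu L/\varepsilon))$ oracle calls, where the integer $\nu\ge1$ depends only on $f$.*

PROOF. It suffices to count bisections. If Step 0 does not terminate, then the bracket always satisfies
$$f(x+t_As)\le f(x)-t_Aw,\qquad f(x+t_Us)>f(x)-t_Uw.$$
In particular,
$$f(x+t_Us)-f(x+t_As)>-w(t_U-t_A).\tag{17}$$
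Whenever the search passes Step 1, the subgradient $\xi$ obtained at $x+t_Us$ has been rejected, so $\xi^Ts<-2w$.

(a) In an infinite search the brackets shrink to a point $t^*$ with $f(x+t^*s)\le f(x)-t^*w$. Hence $t_U>t^*$, and (17) holds with $t^*$ in place of $t_A$. By (S), the subgradients at $x+t_Us$ satisfy $\limsup\xi^Ts\ge-w$, which is a contradiction.

(b) Weak convexity, (17) and $\|s\|=\delta/2$ give
$$\xi^Ts>-w-\kappa(t_U-t_A)\delta^2/8.$$
By (15), rejection therefore requires $2\kappa\delta(t_U-t_A)>\varepsilon$.

(c) We use two known facts about a semialgebraic locally Lipschitz function. First, for almost every $t$, the derivative of $t\mapsto f(x+ts)$ equals $\xi^Ts$ for all $\xi\in\partial f(x+ts)$ [5, Theorem 5.8]. Second, the sets
$$\Gamma=\{t\in[0,1]\mid\xi^Ts\ge-2w\text{ for all }\xi\in\partial f(x+ts)\}$$
form a semialgebraic family with parameters $(x,s,w)$. Their numbers of connected components thus have a common bound $\nu$ (see [19, Chapter 3]).

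Almost everywhere, the derivative is at most $L\delta/2$ on $\Gamma$ and less than $-2w$ outside $\Gamma$. By (17) and (15), the set $\Gamma$ occupies at least the fraction
$$\frac{w}{L\delta/2+2w}\ge\frac{\varepsilon}{10L}$$
of each bracket.

Rejected points are not in $\Gamma$. Hence, while the search continues, each component of $\Gamma$ lies either inside or outside the bracket. Some component occupies at least the fraction $\varepsilon/(10\nu L)$ of the bracket. After $1+\lfloor\log_2(10\nu L/\varepsilon)\rfloor$ further bisections it no longer fits, so it has been discarded. This can happen at most $\nu$ times. □

A single random line search may be long. The next lemma offsets this by using the second term of (13): a strongly violated cut raises $\Phi$ by a large amount.

LEMMA 7. *Under (2) and (G), the expected number of oracle calls in the cycle is $O(\sqrt p\,L/\varepsilon)$. In particular, its line searches are almost surely finite.*

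PROOF. If the $j$th random trial of the cycle is made and gives $\xi$, put
$$Z_j=\max\{0,\ \tfrac12-\xi^Tu/M\}.$$
Otherwise put $Z_j=0$. If $Z_j>0$, the trial produces a null step.

Condition on the history before a trial that is made. By (G), Fubini's theorem and the failure of the serious step test,
$$\mathbb E[\xi^Ts]=\mathbb E[f(x+s+\zeta)-f(x+\zeta)]\ge-w-L\delta/j.$$
For $j\ge32L/\varepsilon$, this is at least $-3w/2$ by (15). Since $\xi^Ts=-4w\,\xi^Tu/M$, the conditional expectation of $Z_j$ is then at least $1/8$. Thus the number $N$ of random trials satisfies
$$\mathbb E N\le32L/\varepsilon+8\,\mathbb E\sum_jZ_j.\tag{18}$$

We now bound the sum for every outcome. Bounding the maximum in (13) by the geometric mean shows that a trial with $Z_j>0$ has
$$\frac\gamma2\ge\frac{MZ_j}{2\sqrt{88}\,L}\ge\frac{MZ_j}{20L}.$$
Consider the line searches performed with one fixed margin $M$. In all of them $0\le\Phi\le2M^2/\varepsilon^2$. By (16), those other than the last contribute at most $40LM/\varepsilon^2$ to $\sum Z_j$. By (15), the last contributes at most
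$$\tfrac12+2L/\varepsilon\le3LM/\varepsilon^2.$$
The margins have the form $2^i\varepsilon$ and are at most $\varepsilon\sqrt{8p}$. Summing over them gives
$$\sum_jZ_j\le86\sqrt{8p}\,L/\varepsilon.$$

By (18), $\mathbb EN=O(\sqrt p\,L/\varepsilon)$. The cycle makes at most $400p+2+2N$ oracle calls. Since $p\le3L^2/\varepsilon^2$ by (3), the assertion follows. □

We can now prove the main result.

THEOREM 8. *Let $f$ be locally Lipschitz continuous, and suppose that all line searches are finite. This holds under (S), for weakly convex $f$, for semialgebraic $f$, and almost surely under (G).*

*(a) Every cluster point of $(x_k)$ is stationary for $f$.*

*(b) Put $\delta=\delta_1$ and $\varepsilon=\varepsilon_1$. Suppose that $\Delta=f(x_1)-\inf f$ is finite and that (2) holds, with the same $L,r,\sigma$, at every $x$ with $f(x)\le f(x_1)$. The subspace may depend on $x$. Then Algorithm 1 certifies a $(\delta,\varepsilon)$-stationary point within $K=1+16\Delta/(\delta\varepsilon)$ cycles and $400Kp$ null steps. The number of oracle calls up to that time is*

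$$\begin{array}{ll}O(K\sqrt p\,L/\varepsilon)\ \text{ in expectation} & \text{under (G)},\\[2pt] O(Kp\log(2+\kappa\delta/\varepsilon)) & \text{if } f\text{ is }\kappa\text{-weakly convex},\\[2pt] O(Kp\,\nu\log(2\nu L/\varepsilon)) & \text{if } f\text{ is semialgebraic, with }\nu\text{ as in Lemma 6}.\end{array}$$

PROOF. The sufficient conditions for finiteness come from Lemmas 6 and 7. By Theorem 5, every cycle ends, and a serious step in cycle $k$ decreases $f$ by at least $\delta_k\varepsilon_k/16$.

(a) Let $\bar x$ be a cluster point. Monotonicity and continuity give $f(x_k)\downarrow f(\bar x)$.

We first show that $\delta_k\to0$. Fix $\bar\delta=2^{-i}\delta_1$. The ratio $\varepsilon_k/\delta_k$ is constant, so only finitely many serious steps have $\delta_k\ge\bar\delta$. After the last of them, every cycle with $\delta_k\ge\bar\delta$ halves the radius, and every other cycle gives $\delta_{k+1}\le\bar\delta$. Thus eventually $\delta_k\le\bar\delta$. Hence $\delta_k\to0$ and $\varepsilon_k\to0$.

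Suppose that $0\notin\partial f(\bar x)$. By upper semicontinuity of $\partial f$ and convexity of $\partial f(\bar x)$, there is $R>0$ with
$$\operatorname{dist}(0,\partial_{3R}f(\bar x))>R.$$
Choose $k$ such that $\|x_k-\bar x\|\le R$ and, for all $l\ge k$, we have $\delta_l,\varepsilon_l\le R$ and $\delta_l<\delta_1$.

Let $l\ge k$, and assume that cycles $k,\dots,l-1$ all end with serious steps. The radius doubles in each of them, so
$$\|x_l-x_k\|\le\tfrac12(\delta_k+\dots+\delta_{l-1})\le\delta_l/2\le R.$$
Thus $\partial_{\delta_l}f(x_l)\subset\partial_{3R}f(\bar x)$, and cycle $l$ cannot end with a certificate. By induction, all cycles from $k$ on end with serious steps. This contradicts $\delta_l\to0$.

(b) Until the first certificate, $\delta_k=\delta$ and $\varepsilon_k=\varepsilon$. There are at most $16\Delta/(\delta\varepsilon)$ serious steps in this period, and all basic points lie in the level set. Apply Theorem 5 and Lemma 6 to each cycle. Under (G), apply Lemma 7 to each cycle conditionally on the preceding history. □

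The following consequence shows how (2) arises. The method has access only to the oracle for $f$, not to the two factors of the composition.

COROLLARY 9. *Let $f=h\circ F$ be bounded below, where $h:\mathbb R^q\to\mathbb R$ is $L_h$-Lipschitz and the Jacobian of $F$ is $\beta$-Lipschitz in the spectral norm, with $L_h,\beta>0$. Take $m\ge200q$, $\varepsilon_1=\varepsilon$ and $\delta_1=\delta=\varepsilon/(L_h\beta)$. Let $L\ge\varepsilon$ bound the subgradients of $f$ within distance $\delta$ of the level set. If $h$ is convex, a $(\delta,\varepsilon)$-stationary point is certified after*

$$O\Big(\Big(1+\frac{L_h\beta\Delta}{\varepsilon^2}\Big)\,q\log\frac{2L}\varepsilon\Big)$$

*oracle calls. For arbitrary Lipschitz $h$, under (G), the expected number of calls is*

$$O\Big(\Big(1+\frac{L_h\beta\Delta}{\varepsilon^2}\Big)\frac L\varepsilon\sqrt{q\log\frac{2L}\varepsilon}\Big).$$

PROOF. By the chain rule [2, Theorem 2.3.10], every element of $\partial f(y)$ has the form $F'(y)^Tz$ with $\|z\|\le L_h$. If $\|y-x\|\le\delta$, this vector is within $L_h\beta\delta=\varepsilon$ of the range of $F'(x)^T$. The same is true of convex combinations of such vectors. Thus (2) holds with $r=q$ and $\sigma=\varepsilon$, and $p=O(q\log(2L/\varepsilon))$.

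If $h$ is convex, then $f$ is a supremum of functions $z^TF(\cdot)-h^*(z)$ with $\|z\|\le L_h$, so it is $L_h\beta$-weakly convex. Both bounds now follow from Theorem 8. □

At this radius the general bound $KL^2/\varepsilon^2$ has order $\varepsilon^{-4}$. Corollary 9 gives $\varepsilon^{-2}$ and $\varepsilon^{-3}$, up to logarithms, with no dependence on $n$.

For convex $f$, Theorem 5 and Lemma 6 show that a cycle needs $O(p)$ oracle calls. We finish by showing that unlimited memory does not improve this order. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [15].

THEOREM 10. *There is an absolute constant $c>0$ with the following property. Let $r\ge2$, $0<\varepsilon<L$ and $0\le\sigma\le L$, and define $p$ by (3). Then there are a dimension $n$ and an integer $T\ge cp-1$ such that, for every deterministic method, some convex function $f$ with a valid oracle satisfies the following.*

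*(a) All subgradients have norm at most $L$ and lie within $\sigma$ of one subspace of dimension at most $r$.*

*(b) The origin is not $(\delta,\varepsilon)$-stationary for any $\delta$.*

*(c) None of the first $T$ queried points has a value below $f(0)$.*

PROOF. Split the coordinates into blocks. Each block holds a finite set of candidate vectors that is symmetric about the origin. At a query $y$, the oracle maximizes $a^Ty$ over all previously selected vectors and all current candidates, preferring the earliest selected vector in a tie. It returns $a^Ty$ and $a$. If $a$ is new, it becomes selected. The candidate set of its block is then replaced by a finite symmetric subset of its convex hull, possibly empty.

After $T$ queries, let $f(y)$ be the maximum of $a^Ty$ over the selected vectors. Vectors selected after a query lie in the convex hull of those available at that query. Hence all answers are valid for $f$. By symmetry, the returned value is at least $0=f(0)$ as long as some block has candidates. We use two kinds of blocks.

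*One-dimensional blocks.* Take $T$ blocks with candidates $\pm\alpha e_i$, and empty each block after its first selection. Then (c) holds, and every convex combination of selected vectors has norm at least $\alpha/\sqrt T$. Put $\Lambda=L^2/\varepsilon^2$. We obtain (a)–(c) with either of the choices

$$\alpha=\sigma,\quad T=\lceil\sigma^2/\varepsilon^2\rceil-1,\qquad\text{or}\qquad\alpha=L,\quad T=\min\{r,\lceil\Lambda\rceil-1\},\tag{19}$$

whenever $T\ge1$. The second choice always has $T\ge1$.

*Two-dimensional blocks.* Suppose that $\Lambda>128r$. Take $q=\lfloor r/2\rfloor$ blocks, and let $J\ge1$ be the largest integer with $64^J<\Lambda/(2r)$. Put
$$h_i=4^{-i}/2,\qquad\alpha_i=2^{-i}L/\sqrt2.$$
Each block has a depth $i$ and a center $z$, both initially zero. For $i<J$, its candidates are
$$\pm\alpha_i(1,-\theta),\qquad\theta\in\{z-h_i,\ z+h_i\}.$$
When a candidate with sign $\pm$ is selected, the center moves to $z\pm3h_i/2$ and the depth increases by one. At depth $J$ the block is empty.

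The intervals $[z-2h_i,z+2h_i]$ are nested in $[-1,1]$. Hence all candidates have norm at most $L$. Moreover, each new vector $(1,-\theta)$ is a linear combination of the two old ones, with absolute coefficients summing to at most $2$. Since $\alpha_{i+1}=\alpha_i/2$, the new candidates lie in the convex hull of the old ones. Thus (a) and (c) hold with $T=qJ$.

Let $z^*$ be the final center of a block. A selection with sign $\pm$ confines all later intervals to $z\pm[h_i,2h_i]$. Therefore every selected vector of the block has inner product at least $2h_J\alpha_J=8^{-J}L/\sqrt2$ with $(z^*,1)$. The concatenation of the vectors $(z^*,1)$ has norm at most $\sqrt{2q}$. Every convex combination of selected vectors consequently has norm at least
$$\frac{8^{-J}L}{2\sqrt q}>\varepsilon,$$
which proves (b).

If $\Lambda>128r$, then $qJ$ is at least an absolute constant times $r\log(1+\Lambda/r)$. If $\Lambda\le128r$, the second choice in (19) gives
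$$r\log(1+\Lambda/r)\le\Lambda\le128(T+1).$$
The first choice gives $\sigma^2/\varepsilon^2\le T+1$. Taking the construction with the largest $T$ completes the proof. □

## 4 Conclusion

We have given a limited memory bundle method whose guarantee improves with its memory. With exact subproblem solutions and finite line searches, all its cluster points are stationary for any locally Lipschitz objective. Under (2), the subgradient components in a subspace of dimension at most $m/200$ affect the number of null steps only logarithmically in the accuracy. The quadratic dependence remains only for the components outside that subspace.

Optimality has been proved for a single cycle and deterministic methods, not for the total bounds of Theorem 8. The constants have not been optimized, and the method has not been tested numerically. Natural next questions are inexact solution of (4), reuse of the bundle after serious steps, and whether the term $L\sigma/\varepsilon^2$ contained in the bound of Lemma 7 can be reduced to $\sigma^2/\varepsilon^2$.

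## References

[1] A. Bihain. Optimization of upper semidifferentiable functions. *Journal of Optimization Theory and Applications*, 44:545–568, 1984.

[2] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[3] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *ACM Symposium on Theory of Computing*, 2015.

[4] K. Crammer, M. Dredze, and F. Pereira. Exact convex confidence-weighted learning. In *Advances in Neural Information Processing Systems*, 2008.

[5] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20:119–154, 2020.

[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In *Advances in Neural Information Processing Systems*, 2022.

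[7] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13:14–22, 1977.

[8] M. Haarala, K. Miettinen, and M. M. Mäkelä. Limited memory bundle method for large-scale nonsmooth optimization: Convergence analysis. University of Jyväskylä. See also: Globally convergent limited memory bundle method for large-scale nonsmooth optimization. *Mathematical Programming*, 109:181–205, 2007.

[9] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. In *Conference on Learning Theory*, 2023.

[10] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization*. Lecture Notes in Mathematics 1133. Springer, Berlin, 1985.

[11] S. Kong and A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652, 2022.

[12] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

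[13] X. Li, D. Liu, T. Hashimoto, H. A. Inan, J. Kulkarni, Y. T. Lee, and A. Guha Thakurta. When does differentially private learning not suffer in high dimensions? In *Advances in Neural Information Processing Systems*, 2022.

[14] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *Advances in Neural Information Processing Systems*, 2016.

[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37:226–230, 1988.

[17] L. Tian, K. Zhou, and A. M.-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. In *International Conference on Machine Learning*, pages 21360–21379, 2022.

[18] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

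[19] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[20] J. Vlček and L. Lukšan. Globally convergent variable metric method for nonconvex nondifferentiable unconstrained minimization. *Journal of Optimization Theory and Applications*, 111:407–430, 2001.

[21] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *International Conference on Machine Learning*, pages 11173–11182, 2020.

[22] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.
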